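\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\mrd}{\mathrm{d}}
\newcommand{\mre}{\mathrm{e}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{\LARGE\bf A least-squares proof of global convergence of gradient flow\\ for the symmetric low-rank matrix factorization problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient flow for symmetric low-rank matrix factorization is a basic model of non-convex, over-parameterized training. Mohammadi, Tinati, Tu, Soltanolkotabi, and Jovanovi\'c proved explicit exponential bounds on its signal and coupling errors for every initial condition with a nonsingular signal block. Their proof transforms the flow into a cascade of three matrix differential equations and propagates estimates through the cascade. We give a shorter proof of their theorem, with the same hypotheses and constants. Starting from the classical solution of the associated Riccati equation, which is verified by one differentiation, we compare the minimizers of two quadratic forms on the same affine set. This gives a two-sided matrix inequality that contains both exponential estimates. No transformed dynamics, Schur complements, or differential inequalities are needed. The inequality also shows that the bounds hold after a time that does not depend on the initial condition.
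\end{abstract}

\section{Introduction}

Gradient methods often find global minima of non-convex problems that have more parameters than are needed to fit the data. Low-rank matrix factorization is one of the few settings in which this behavior can be quantified along the whole trajectory. Even here, convergence proofs tend to track several interacting quantities, and many of them assume a small random initialization~\cite{stosol21,yedu21}.

For the symmetric problem in continuous time, Mohammadi, Tinati, Tu, Soltanolkotabi, and Jovanovi\'c~\cite{moh24} obtained explicit bounds without such an assumption. Their main theorem allows an indefinite target, any amount of over-parameterization, and every initial condition from which recovery is possible. The proof derives differential equations for the inverse of the signal block, a normalized coupling block, and a Schur complement. It then differentiates a spectral norm to control the coupling, inserts the result into a variation-of-constants formula, and returns to the original variables through a Neumann series. We know of no other proof of these bounds.

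Another line of work uses the fact that the lifted dynamics form a Riccati equation with an explicit solution. This solution is classical in the study of Oja's flow~\cite{yan94} and of linear networks~\cite{fuk98,tar21}. Martin, Bach, and Biroli adapt it to a related flow~\cite{mar23} and use it to identify the long-time limit of the present one~\cite[App.~B.4]{mar26}. Closest to our approach are Min and Vidal~\cite{minvid25}, who apply block inversion to the explicit solution to quantify incremental learning. Their theorem for non-spectral initialization assumes a positive semidefinite target and a small invertible lifted initial condition, and its constants involve the inverse of that initial condition. The theorem of~\cite{moh24} has none of these restrictions.

In this letter, we prove the theorem of~\cite{moh24} by reading the explicit solution as a least-squares problem. The inverse of the signal block at time $0$ gives the value of a minimum-norm problem. Up to a known constant, its inverse at time $t$ gives the value of the same problem with a penalty added. Testing each minimizer in the other problem yields both exponential estimates at once. The least-squares interpretation of Riccati equations is standard in filtering~\cite{wil04}, and the exchange of minimizers is standard for penalty methods~\cite{fiamcc68}. Our contribution is the inequality that they produce here (Theorem~\ref{thm.two}) and the resulting short proof, which relies on no result from the cited papers.

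Section~\ref{sec.form} defines the problem and Section~\ref{sec.sol} gives the explicit solution. Section~\ref{sec.main} states the convergence theorem and the inequality behind it. Section~\ref{sec.ex} works out an example and Section~\ref{sec.end} concludes. The complete proof of the main theorem consists of Lemma~\ref{lem.sol} and Appendix~\ref{app.main}.

\section{Problem Formulation}\label{sec.form}

Given a symmetric matrix $M\in\R^{n\times n}$, consider
\[
\underset{X\,\in\,\R^{n\times r}}{\text{minimize}}\quad \tfrac14\,\norm{XX^T-M}_F^2
\]
and its gradient flow $\dot X=(M-XX^T)X$. Write $M=V\Lambda V^T$ with $V$ orthogonal and
\[
\Lambda=\diag(\Lambda_1,-\Lambda_2),\qquad
\Lambda_1=\diag(\lambda_1,\ldots,\lambda_{r^\star}),
\]
where $\lambda_1\ge\cdots\ge\lambda_{r^\star}>0$ and $\Lambda_2\succeq0$ is diagonal. With $Z:=V^TX$, the lifted variable $P:=ZZ^T$ obeys
\begin{equation}\label{eq.ric}
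\dot P=\Lambda P+P\Lambda-2P^2,\qquad P(0)=Z(0)Z^T(0).
\end{equation}
Since $r$ is arbitrary, $P(0)$ can be any positive semidefinite matrix. For $r\ge r^\star$, the global minimizers correspond to $P=\diag(\Lambda_1,0)$.

Following~\cite{moh24}, we call the first $r^\star$ rows of $Z$ the signal $Z_1$ and the remaining rows the noise $Z_2$, and we set
\[
P=\begin{bmatrix}P_1&P_0\\P_0^T&P_2\end{bmatrix}
=\begin{bmatrix}Z_1Z_1^T&Z_1Z_2^T\\Z_2Z_1^T&Z_2Z_2^T\end{bmatrix}.
\]
Throughout, $\norm{\cdot}$ is the Euclidean norm of a vector or the spectral norm of a matrix. If $r^\star=n$, the noise and coupling blocks are empty and have norm zero.

\section{Explicit solution}\label{sec.sol}

\subsection{Signal/noise decomposition}

Let $W(t):=\mre^{\Lambda t}Z(0)$. Its signal and noise blocks are
\[
W_1(t)=\mre^{\Lambda_1t}Z_1(0),\qquad W_2(t)=\mre^{-\Lambda_2t}Z_2(0).
\]
Because $\Lambda_2\succeq0$, for every $v\in\R^r$,
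\begin{equation}\label{eq.mono}
s\mapsto\norm{W_2(s)v}\ \text{ is nonincreasing.}
\end{equation}
The following formula is classical; see~\cite{yan94,fuk98}.

\begin{lemma}\label{lem.sol}
For all $t\ge0$, the solution of~\eqref{eq.ric} is $P=WK^{-1}W^T$, where
\[
K(t):=I+2\int_0^tW^T(s)W(s)\,\mrd s.
\]
In particular,
\begin{equation}\label{eq.blocks}
P_1=W_1K^{-1}W_1^T,\qquad P_0=W_1K^{-1}W_2^T,
\end{equation}
and $\rank P_1(t)=\rank P_1(0)$.
\end{lemma}

\begin{IEEEproof}
We have $K\succeq I$, $K(0)=I$, $\dot W=\Lambda W$, and $\mrd(K^{-1})/\mrd t=-2K^{-1}W^TWK^{-1}$. By the product rule, $WK^{-1}W^T$ solves~\eqref{eq.ric}, and the solution is unique because the vector field is polynomial. Since $K^{-1}\succ0$, we have $\rank P_1(t)=\rank W_1(t)=\rank Z_1(0)$ for all $t\ge0$.
\end{IEEEproof}

\subsection{Decay of the noise component}

The next lemma is not used in the proof of the main theorem. It accounts for the remaining block of $P$.

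\begin{lemma}\label{lem.noise}
For every $P(0)\succeq0$ and $t\ge0$,
\[
\norm{P_2(t)}\le\frac{\norm{P_2(0)}}{1+2t\norm{P_2(0)}}.
\]
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app.extra}.
\end{IEEEproof}

\section{Main result: global stability analysis}\label{sec.main}

The result that we reprove is~\cite[Theorem~1]{moh24}.

\begin{theorem}\label{thm.main}
Let $P$ solve~\eqref{eq.ric} with $P_1(0)\succ0$, and define
\[
l(t):=\big(\norm{P_1^{-1}(0)-\Lambda_1^{-1}}+2t\norm{P_1^{-1}(0)P_0(0)}^2\big)\mre^{-2\lambda_{r^\star}t}.
\]
Then $P_1(t)\succ0$ for all $t\ge0$. At every $t\ge0$ for which $l(t)\le1/(2\lambda_1)$,
\begin{subequations}\label{eq.main}
\begin{gather}
\norm{P_1(t)-\Lambda_1}\le2\lambda_1^2\,l(t),\label{eq.main1}\\
\norm{P_0(t)}\le\norm{P_1^{-1}(0)P_0(0)}\big(\lambda_1+2\lambda_1^2\,l(t)\big)\mre^{-\lambda_{r^\star}t}.\label{eq.main0}
\end{gather}
\end{subequations}
\end{theorem}

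\begin{IEEEproof}
See Appendix~\ref{app.main}.
\end{IEEEproof}

Since $l(t)\to0$, Theorem~\ref{thm.main} and Lemma~\ref{lem.noise} give $P(t)\to\diag(\Lambda_1,0)$ whenever $P_1(0)\succ0$. If $P_1(0)$ is singular, then $P_1(t)$ stays singular by Lemma~\ref{lem.sol} and cannot converge to $\Lambda_1$. This recovers the characterization in~\cite{moh24}: the flow converges to $\diag(\Lambda_1,0)$ if and only if $\rank P_1(0)=r^\star$.

Our proof also allows the condition on $l(t)$ to be replaced by one that does not involve $P(0)$.

\begin{corollary}\label{cor.time}
If $P_1(0)\succ0$, the bounds~\eqref{eq.main} also hold for every $t\ge(\log2)/(2\lambda_1)$, whatever the value of $l(t)$.
\end{corollary}

\begin{IEEEproof}
See Appendix~\ref{app.extra}.
\end{IEEEproof}

\subsection{A two-sided inequality}

We use the notation of~\cite{moh24} for the two matrices in $l(t)$,
\[
\tilde H_1:=P_1^{-1}-\Lambda_1^{-1},\qquad H_0:=P_1^{-1}P_0.
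\]
If $P_1(0)\succ0$, both are defined for all $t\ge0$ by Lemma~\ref{lem.sol}. The next theorem relates their values at times $0$ and $t$.

\begin{theorem}\label{thm.two}
Let $P_1(0)\succ0$, $t\ge0$, and $E:=\mre^{-\Lambda_1t}$. Then
\begin{equation}\label{eq.two}
\begin{aligned}
2t\,H_0(t)H_0^T(t)&\;\preceq\;\tilde H_1(t)-E\tilde H_1(0)E\\
&\;\preceq\;2t\,EH_0(0)H_0^T(0)E.
\end{aligned}
\end{equation}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app.main}.
\end{IEEEproof}

The middle term of~\eqref{eq.two} measures how much a minimum increases when a penalty is added. Such an increase is at least the penalty at the new minimizer and at most the penalty at the old one, which accounts for the two outer terms. Comparing the outer terms gives the decay of $H_0$, and the bounds on the middle term give the decay of $\tilde H_1$.

\subsection{Relation to earlier proofs}

\begin{remark}
Lemma~\ref{lem.sol} and Theorem~\ref{thm.two} take the place of three steps in~\cite{moh24}: the derivation of the cascade (Proposition~3 there), the differential inequality for $\norm{H_0}$ (Lemma~4), and the convolution estimate (Theorem~2). Two technical points of that route also disappear. We never differentiate a singular value, so repeated singular values need no care. Moreover, $P_1(t)$ is known to be invertible before any estimate is made, so no continuation argument is needed.
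\end{remark}

\begin{remark}
When $P(0)\succ0$ and $\Lambda_2=0$, nonnegativity of the middle term in~\eqref{eq.two} amounts to a Schur complement inequality used in~\cite{minvid25}. It is the two outer terms that give the constants of Theorem~\ref{thm.main}, and they do not require $P(0)$ to be invertible.
\end{remark}

\section{An example}\label{sec.ex}

Let $n=r=2$, $\Lambda=\diag(\lambda,0)$ with $\lambda>0$, and
\[
Z(0)=\begin{bmatrix}1&0\\h&b\end{bmatrix}.
\]
With $q:=1/(1+2tb^2)$, Lemma~\ref{lem.sol} gives
\[
H_0(t)=hq\,\mre^{-\lambda t},\qquad
\tilde H_1(t)=\big(\tilde H_1(0)+2th^2q\big)\mre^{-2\lambda t}.
\]
Thus~\eqref{eq.two} is the inequality $q^2\le q\le1$ multiplied by $2th^2\mre^{-2\lambda t}$. For $b=0$, both of its parts are equalities.

For $h=0$, we get $P_2(t)=b^2/(1+2tb^2)$, so Lemma~\ref{lem.noise} is also sharp. This case shows that the bound $\norm{P_2(t)}\le2\norm{P_2(\tau)}/(1+t-\tau)$ stated in~\cite[Lemma~3]{moh24} fails for large $t$ when $0<\norm{P_2(\tau)}<1/4$. Lemma~\ref{lem.noise} corrects the constant. Neither the $O(1/t)$ rate nor the main theorem of~\cite{moh24} is affected.

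\section{Concluding remarks}\label{sec.end}

The global convergence theorem of~\cite{moh24} follows from the explicit solution of the Riccati equation and one comparison between two least-squares problems. The argument treats exact and over-parameterized factorizations, indefinite targets, and singular $P(0)$ in the same way. It depends on the explicit solution, and we make no claim about gradient descent with a finite step size or about matrix sensing.

\appendix

\subsection{Global convergence results}\label{app.main}

\subsubsection{Proof of Theorem~\ref{thm.two}}

Fix $x\in\R^{r^\star}$, put $y:=Ex$, and consider the affine set
\[
\cA:=\{v\in\R^r\mid W_1(t)v=x\}=\{v\in\R^r\mid W_1(0)v=y\}.
\]
Let $v_t:=K^{-1}(t)W_1^T(t)P_1^{-1}(t)x$. By~\eqref{eq.blocks}, $v_t\in\cA$ and
\begin{equation}\label{eq.vt}
v_t^TK(t)v_t=x^TP_1^{-1}(t)x,\qquad W_2(t)v_t=H_0^T(t)x.
\end{equation}
Since $K(t)v_t$ is orthogonal to the null space of $W_1(t)$, the vector $v_t$ minimizes $v^TK(t)v$ over $\cA$. The same construction at time $0$, with $y$ in place of $x$, gives the minimizer $v_0$ of $\norm{v}^2$ over $\cA$, and
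\begin{equation}\label{eq.v0}
\norm{v_0}^2=y^TP_1^{-1}(0)y,\qquad W_2(0)v_0=H_0^T(0)y.
\end{equation}

For $v\in\cA$, the signal $W_1(s)v=\mre^{\Lambda_1s}y$ does not depend on $v$, and $2\int_0^t\norm{\mre^{\Lambda_1s}y}^2\,\mrd s=x^T\Lambda_1^{-1}x-y^T\Lambda_1^{-1}y$. Hence, on $\cA$, the definition of $K$ reads
\begin{equation}\label{eq.split}
v^TK(t)v=\norm{v}^2+N(v)+x^T\Lambda_1^{-1}x-y^T\Lambda_1^{-1}y,
\end{equation}
where $N(v):=2\int_0^t\norm{W_2(s)v}^2\,\mrd s$. Thus $v_t$ minimizes $\norm{v}^2+N(v)$ over $\cA$, while $v_0$ minimizes $\norm{v}^2$. It follows that
\[
N(v_t)\;\le\;\norm{v_t}^2+N(v_t)-\norm{v_0}^2\;\le\;N(v_0).
\]
By~\eqref{eq.vt}--\eqref{eq.split}, the middle term equals $x^T\tilde H_1(t)x-y^T\tilde H_1(0)y$. By~\eqref{eq.mono}, the outer terms satisfy
\begin{align*}
N(v_t)&\ge2t\norm{W_2(t)v_t}^2=2t\norm{H_0^T(t)x}^2,\\
N(v_0)&\le2t\norm{W_2(0)v_0}^2=2t\norm{H_0^T(0)y}^2.
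\end{align*}
Since $y=Ex$ and $x$ is arbitrary, this proves~\eqref{eq.two}.\hfill$\blacksquare$

\medskip

\subsubsection{Proof of Theorem~\ref{thm.main}}

Lemma~\ref{lem.sol} gives $P_1(t)\succ0$ for all $t\ge0$. Since $\norm{E}=\mre^{-\lambda_{r^\star}t}$, comparing the outer terms of~\eqref{eq.two} gives
\begin{equation}\label{eq.H0}
\norm{H_0(t)}\le\norm{H_0(0)}\,\mre^{-\lambda_{r^\star}t}
\end{equation}
for $t>0$, and this is trivial for $t=0$. The middle term of~\eqref{eq.two} is positive semidefinite, so its norm is at most $2t\norm{H_0(0)}^2\mre^{-2\lambda_{r^\star}t}$. By the triangle inequality, $\norm{\tilde H_1(t)}\le l(t)$.

If $l(t)\le1/(2\lambda_1)$, then $P_1^{-1}(t)=\Lambda_1^{-1}+\tilde H_1(t)\succeq I/(2\lambda_1)$, that is,
\begin{equation}\label{eq.P1}
\norm{P_1(t)}\le2\lambda_1.
\end{equation}
The identity $\Lambda_1-P_1=P_1\tilde H_1\Lambda_1$ now gives~\eqref{eq.main1}. Hence $\norm{P_1(t)}\le\lambda_1+2\lambda_1^2\,l(t)$, and~\eqref{eq.main0} follows from $P_0=P_1H_0$ and~\eqref{eq.H0}.\hfill$\blacksquare$

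\subsection{Complementary results}\label{app.extra}

\subsubsection{Proof of Lemma~\ref{lem.noise}}

By~\eqref{eq.mono}, we have $K(t)\succeq I+2tW_2^T(t)W_2(t)$. Therefore, at time $t$,
\[
0\preceq P_2=W_2K^{-1}W_2^T\preceq W_2(I+2tW_2^TW_2)^{-1}W_2^T.
\]
The function $g(\mu):=\mu/(1+2t\mu)$ is increasing for $\mu\ge0$, so the singular value decomposition of $W_2(t)$ shows that the last matrix has norm $g(\norm{W_2(t)}^2)$. The claim follows from $\norm{W_2(t)}^2\le\norm{W_2(0)}^2=\norm{P_2(0)}$.\hfill$\blacksquare$

\medskip

\subsubsection{Proof of Corollary~\ref{cor.time}}

The proof of Theorem~\ref{thm.main} uses the condition on $l(t)$ only to obtain~\eqref{eq.P1}. Since the middle term of~\eqref{eq.two} is positive semidefinite and $\tilde H_1(0)\succeq-\Lambda_1^{-1}$,
\begin{align*}
P_1^{-1}(t)&\succeq\Lambda_1^{-1}-E\Lambda_1^{-1}E\\
&=2\int_0^t\mre^{-2\Lambda_1s}\,\mrd s\;\succeq\;\frac{1-\mre^{-2\lambda_1t}}{\lambda_1}\,I.
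\end{align*}
This implies~\eqref{eq.P1} for all $t\ge(\log2)/(2\lambda_1)$.\hfill$\blacksquare$

\end{document}
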